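\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{A}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathscr A}
\newcommand{\U}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\ii}{\mathrm i}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title[The encoding cost of lazy training]{The encoding cost of lazy training for quantum physics informed neural networks}
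\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how strongly a quantum physics-informed neural network must depend on its input in order to solve an elliptic Dirichlet problem in dimension $d$. Let $\kappa$ bound the spatial derivatives of the layers, let $L$ be the depth, $|\cM|$ and $|\cN|$ the sizes of the light cones, and $b$ the normalization. The lazy training theory of Melchor Hernandez and De Palma assumes $\kappa=1$. We show that in this case no circuit satisfies the hypotheses of their collocation theorem, and no sufficiently wide circuit satisfies those of their variational theorem. For arbitrary $\kappa$, we prove that $H^1$ accuracy $\eps$ for all sources in the unit ball of $L^2$ requires $\kappa L|\cM|/b\gtrsim\eps^{1-d/2}$. With orthonormal test functions and unit learning rate, the linearized variational flow also needs time $\gtrsim\eps^{1-d}\,b^2/(\kappa L|\cM|^2|\cN|)$. On the unit cube, and when the number of qubits is large enough compared with $\kappa$, we construct a circuit whose nonlinear and linearized variational flows attain both bounds, up to constants for $d\ge4$ and up to logarithms for $d=3$.
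\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Elliptic boundary value problems are a basic test for any numerical method built on neural networks. We consider
\begin{equation}\label{pde}
\A u\coloneqq-\sum_{i,j=1}^d\partial_{x_j}\big(a_{ij}\,\partial_{x_i}u\big)=f\ \text{ in }B,\qquad u=g\ \text{ on }\partial B,
\end{equation}
on a bounded Lipschitz domain $B\subset\R^d$. A physics-informed neural network (PINN) is trained to make the residual of \eqref{pde} small, either at collocation points \cite{RPK} or against test functions \cite{KZK}. In a quantum PINN (QPINN) the trial function is
\[
u(\Theta,x)=\frac1b\sum_{k=1}^m\langle0^m|U^\dagger(\Theta,x)\,\mathcal O_k\,U(\Theta,x)|0^m\rangle .
\]
Here $\mathcal O_k$ is an observable of the $k$-th qubit, $b=b(m)$ is a normalization, and the circuit $U$ alternates $L$ times between trainable rotations and layers $V_\ell(x)$ that encode the input.

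In supervised learning, wide networks of this form train lazily under suitable conditions on $b$ and on the sizes $|\cM|$, $|\cN|$ of the future and past light cones: the parameters move little, and the network follows its linearization \cite{ABT,GDP,MGPD}. Melchor Hernandez and De Palma \cite{MHDP} extended this analysis to \eqref{pde}. They assume that the first two spatial derivatives of each $V_\ell$ have norm at most one, and that the smallest eigenvalue of the neural tangent kernel (NTK) exceeds an explicit threshold. From this they bound the loss, the displacement of the parameters and the linearization error. They leave open how data, width and training time trade off against each other.

A differential equation forces the trial function to vary in space, so the size of $\partial_xV_\ell$ is a resource. We call $\kappa$ an \emph{encoding strength} of the circuit if $\|\partial_{x_i}V_\ell\|\le\kappa$ and $\|\partial_{x_i}\partial_{x_j}V_\ell\|\le\kappa^2$. Thus \cite{MHDP} treats $\kappa=1$.

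\medskip
\noindent\textbf{Our contribution.}
We show that the accuracy and the speed of a QPINN are limited by the two numbers
\begin{equation}\label{GS}
\Gamma\coloneqq\frac{\kappa L|\cM|}{b},\qquad \Sigma\coloneqq\frac{\kappa L|\cM|^2|\cN|}{b^2},
\end{equation}
and that these limits can be reached. The first result explains why $\kappa$ has to be allowed to grow.

\begin{thm}[The case $\kappa=1$ -- informal statement]
If there is at least one interior training point, no circuit satisfies the hypotheses of the lazy training theorem \cite[Theorem 3.2]{MHDP}. No circuit with $m\ge d^2A_0^2\vol(B)$ qubits satisfies those of the variational version \cite[Theorem 4.3]{MHDP}, where $A_0$ bounds the coefficients.
\end{thm}

The obstruction cannot be removed by improving the estimates.

\begin{thm}[Lower bounds -- informal statement]\label{inf2}
Let $g=0$ and let $\eps$ be small. If a circuit can approximate the solution of \eqref{pde} within $\eps$ in $H^1(B)$ whenever $\|f\|_{L^2}\le1$, then
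\begin{equation}\label{law1}
\Gamma\gtrsim\eps^{1-d/2}.
\end{equation}
For some such $f$, a parameter has to move by $\gtrsim\eps^{1-d/2}/(\Gamma|\cN|)$, whatever the loss and the training algorithm. If the linearized variational flow, with learning rate $\eta$ and $H^1$-orthonormal test functions, has this accuracy at time $t$, then
\begin{equation}\label{law2}
\eta t\,\Sigma\gtrsim\eps^{1-d}.
\end{equation}
\end{thm}

Our main result is that one circuit meets the three bounds simultaneously.

\begin{thm}[Optimality -- informal statement]
Let $B=(0,1)^d$ with $d\ge4$, let $q$ be a power of two, and let $L\ge6\log_2q+4$. Suppose that $\kappa\gtrsim1/\eps$ and $m\gtrsim\kappa Lq/(\delta\eps^d)$. There is a variational QPINN with $|\cM|\asymp q$, $|\cN|\asymp qL$ and $b\asymp\sqrt{mq}$ which has the following property with probability at least $1-\delta$ over a uniform initialization. If \eqref{law1} and \eqref{law2} hold with large enough constants, then for $g=0$ and all $\|f\|_{L^2}\le1$, the trained network and its linearization are within $\eps$ of the solution in $H^1(B)$, and every parameter has moved by $\lesssim\eps^{1-d/2}/(\Gamma|\cN|)$. For $d=3$ the same holds up to powers of $\log(1/\eps)$.
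\end{thm}

In the same range of widths we also determine the trade-off with the amount of data, for every $d\ge2$. With $M$ orthonormalized spline test functions on the cube, the largest possible value of the smallest eigenvalue of the unnormalized NTK is of order
\[
\Sigma\,M^{-1+1/d}.
\]
Fitting all label vectors of norm at most $R$, where $R\ge1$, requires $\Gamma\gtrsim R\sqrt M$, and for our circuit this suffices.

For example, take bounded depth, $b\asymp\sqrt m$ and a fixed resolution. If $\kappa\ll\sqrt m$, the spatial gradient of the network vanishes as $m\to\infty$, uniformly in the parameters. If $\sqrt m\ll\kappa\ll m$, lazy training is possible, and its optimal time scale is $\eta t\asymp m/\kappa$.

The formal statements are Theorems \ref{thm:empty}, \ref{thm:lower}, \ref{thm:data} and \ref{thm:upper}. Section \ref{sec:prel} fixes the setting. Section \ref{sec:der} bounds the spatial derivatives of a QPINN and treats $\kappa=1$. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:upper} constructs the circuit. Section \ref{sec:comp} discusses earlier work, and Section \ref{sec:concl} lists what remains open. Appendix \ref{app} collects the standard facts on splines that we use.

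\begin{table}[t]
\caption{Main notation.}
\begin{tabular}{lll}
\toprule
Symbol & Description & Introduced in\\
\midrule
$\cR$, $Y$ & training functionals and labels & Section \ref{sub:data}\\
$m$, $L$, $b$ & number of qubits, depth, normalization & Section \ref{sub:qnn}\\
$\kappa$ & encoding strength & A\ref{A2}\\
$|\cM|$, $|\cN|$ & sizes of the future and past light cones & Section \ref{sub:cones}\\
$\Gamma$, $\Sigma$ & accuracy and speed parameters & \eqref{GS}\\
$G_\Theta$, $\overline G$ & unnormalized empirical and analytic NTK & Section \ref{sub:ntk}\\
$S_\nu$, $\phi_{\nu,i}$, $Q_\nu$ & splines of mesh $2^{-\nu}$, their basis, $L^2$ projection & Appendix \ref{app}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prel}

We use the model of \cite{MHDP}. Positive constants $c,C$ depend only on $d$, $B$ and the coefficients $a_{ij}$, and may change from line to line. We write $X\asymp X'$ for $cX'\le X\le CX'$.

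\subsection{Training data}\label{sub:data}
Let $d\ge2$. The coefficients $a_{ij}\in C^1(\overline B)$ are uniformly elliptic, with $|a_{ij}|\le A_0$ and $|\partial_{x_k}a_{ij}|\le A_1$. Except in Section \ref{sec:der}, we also assume $a_{ij}=a_{ji}$. Put
\[
a(w,v)\coloneqq\sum_{i,j}\int_Ba_{ij}\,\partial_{x_i}w\,\partial_{x_j}v\,\de x .
\]
For $f\in L^2(B)$, let $u_f\in H^1_0(B)$ be the weak solution of \eqref{pde} with $g=0$.

Fix $\hat x^{(1)},\dots,\hat x^{(n_2)}\in\partial B$. The \emph{collocation formulation} uses points $x^{(1)},\dots,x^{(n_1)}\in B$ and
\[
\cR w\coloneqq\big((\A w(x^{(i)}))_i,\ (w(\hat x^{(j)}))_j\big),\qquad Y\coloneqq\big((f(x^{(i)}))_i,\ (g(\hat x^{(j)}))_j\big).
\]
The \emph{variational formulation} uses $v_1,\dots,v_M\in H_0^1(B)$ with $\|v_i\|_{H^1}\le1$, spanning a space $\mathcal H_M$, and
\[
\cR w\coloneqq\big((a(w,v_i))_i,\ (w(\hat x^{(j)}))_j\big),\qquad Y\coloneqq\Big(\big(\textstyle\int_Bfv_i\big)_i,\ (g(\hat x^{(j)}))_j\Big).
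\]
In both cases $n$ is the number of entries of $Y$, and
\[
\U(\Theta)\coloneqq\cR u(\Theta,\cdot),\qquad\cL(\Theta)\coloneqq\tfrac12\|\U(\Theta)-Y\|_2^2 .
\]

\subsection{Quantum neural networks}\label{sub:qnn}
The circuit is $U(\Theta,x)=V_L(x)W_L(\Theta)\cdots V_1(x)W_1(\Theta)$. The operator $W_\ell$ applies to each qubit $k$ a gate $e^{-\ii\theta_s\mathcal G_s}$ with its own parameter, indexed by $s=[\ell k]$. The operator $V_\ell(x)$ is a tensor product of one-qubit and two-qubit gates whose supports are disjoint and do not depend on $x$. We set
\[
u_k(\Theta,x)\coloneqq\langle0^m|U^\dagger\mathcal O_kU|0^m\rangle,\qquad u\coloneqq\frac1b\sum_{k=1}^mu_k,\qquad b>0,
\]
and write $u(\Theta)$ for $u(\Theta,\cdot)$. Two assumptions hold throughout.

\begin{ass}\label{A1}
Each $\mathcal O_k$ is a traceless observable of qubit $k$ with $\|\mathcal O_k\|\le1$, and $\mathcal G_s=\mathcal G_s^\dagger=\mathcal G_s^{-1}$.
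\end{ass}

\begin{ass}[Encoding strength]\label{A2}
Each $V_\ell$ is of class $C^2$ on $\overline B$ and satisfies, in operator norm, $\|\partial_{x_i}V_\ell(x)\|\le\kappa$ and $\|\partial_{x_i}\partial_{x_j}V_\ell(x)\|\le\kappa^2$ for all $x,i,j$.
\end{ass}

For $\kappa=1$, A\ref{A2} is the assumption named ``Spatial regularity of U'' in \cite[Section 2.5]{MHDP}.

\subsection{Light cones}\label{sub:cones}
Let $\mathcal J_k^{L+1}=\{k\}$. Obtain $\mathcal J_k^\ell$ from $\mathcal J_k^{\ell+1}$ by adding the supports of the gates of $V_\ell$ that meet it, and let $\mathcal C_k$ be the set of all gates met in this process. The extended light cones are
\[
\cN_k\coloneqq\{[\ell k']:1\le\ell\le L,\ k'\in\mathcal J_k^\ell\},\qquad\cM_s\coloneqq\{k:s\in\cN_k\},
\]
and $|\cN|$, $|\cM|$ are their largest cardinalities. The function $u_k$ depends only on the parameters in $\cN_k$, and does not change if the gates of $V_1,\dots,V_L$ outside $\mathcal C_k$ are deleted. A gate of $V_\ell$ acting on qubit $k'$ lies in $\mathcal C_k$ only if $k\in\cM_{[\ell k']}$. Hence
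\begin{equation}\label{count}
\text{each gate belongs to at most $|\cM|$ of the sets }\mathcal C_1,\dots,\mathcal C_m .
\end{equation}

\subsection{The neural tangent kernel and the linearized model}\label{sub:ntk}
Training follows $\dot\Theta_t=-\eta\nabla\cL(\Theta_t)$. The linearized model is
\[
u_t^\lin\coloneqq u(\Theta_0)+\nabla_\Theta u(\Theta_0)\cdot(\Theta_t^\lin-\Theta_0),
\]
where $\Theta^\lin_t$ starts at $\Theta_0$ and follows the gradient flow of $\cL^\lin_t\coloneqq\frac12\|\cR u_t^\lin-Y\|_2^2$ with the same $\eta$. We put
\[
G_\Theta\coloneqq\nabla_\Theta\U(\Theta)\,\nabla_\Theta\U(\Theta)^T,\qquad\overline G\coloneqq\E\,G_{\Theta_0}.
\]
The analytic NTK of \cite{MHDP} is $K=\overline G/b_K$ for a normalization $b_K>0$, and the learning rate there is $\eta=\eta_0/b_K$. By the Cauchy--Schwarz inequality, the gradient flow of any nonnegative loss satisfies
\begin{equation}\label{energy}
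\|\Theta_t-\Theta_0\|_2^2\le t\int_0^t\|\dot\Theta_{t'}\|_2^2\,\de t'\le\eta t\,\cL(\Theta_0).
\end{equation}

The next two assumptions are used only where stated. The first fixes the unit of time, since repeating each test function would otherwise accelerate the flow.

\begin{ass}\label{A3}
The formulation is variational, and $v_1,\dots,v_M$ are orthonormal in $H^1(B)$.
\end{ass}

\begin{ass}\label{A4}
The entries of $\Theta_0$ are independent and uniform on $[0,\pi]$, and $\E\,u_k(\Theta_0,x)=0$. The constant $b$ is such that $\max_\Lambda\E(\Lambda u(\Theta_0))^2=1$, where $\Lambda$ ranges over the evaluations at points of $\partial B$ and the functionals $a(\cdot,v)$ with $v\in\mathcal H_M$, $\|v\|_{H^1}\le1$.
\end{ass}

This is the normalization of \cite[Section 4.3]{MHDP}, with $v$ restricted to the unit ball. Our construction satisfies it, while the lower bounds hold for every $b$ and every initialization.

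\section{Spatial derivatives of a QPINN}\label{sec:der}

Assumption A\ref{A2} concerns a whole layer, so the gates of the layer have to share the budget $\kappa$. This gives a bound on the sum over all $m$ outputs which does not contain $m$.

\begin{lem}\label{lem:space}
For all $x\in\overline B$ and all $i,j$,
\[
\sum_{k=1}^m\sup_\Theta|\partial_{x_i}u_k(\Theta,x)|\le2\kappa L|\cM|,\qquad
\sum_{k=1}^m\sup_\Theta|\partial_{x_i}\partial_{x_j}u_k(\Theta,x)|\le8\kappa^2L^2|\cM| .
\]
\end{lem}

\begin{proof}
By continuity it suffices to work near a point $x_*\in B$. Write $V_\ell=\bigotimes_EV_E$, where $E$ runs over the gates of the layer. We may take each $V_E$ to be $C^2$ near $x_*$. Indeed, $V_E(x)$ is a nonzero multiple of the partial trace of $V_\ell(x)\bigotimes_{E'\ne E}V_{E'}(x_*)^\dagger$ over the other qubits. We normalize these partial traces and absorb the remaining $C^2$ phase into one gate.

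Let $H_{E,i}\coloneqq\ii(\partial_{x_i}V_E)V_E^\dagger$, which is Hermitian. For Hermitian $H$ let $\osc H\coloneqq\lambda_{\max}(H)-\lambda_{\min}(H)$, and set
\[
\omega_{E,i}\coloneqq\osc H_{E,i},\qquad\omega_{E,ij}\coloneqq\osc\partial_{x_j}H_{E,i}.
\]
In each layer, $\sum_EH_{E,i}=\ii(\partial_{x_i}V_\ell)V_\ell^\dagger$ has norm at most $\kappa$, and its derivative in $x_j$ has norm at most $2\kappa^2$. The quantity $\osc$ is additive on operators with disjoint supports, and $\osc H\le2\|H\|$. Summing over all layers,
\begin{equation}\label{budget}
\sum_E\omega_{E,i}\le2\kappa L,\qquad\sum_E\omega_{E,ij}\le4\kappa^2L .
\end{equation}

The isometry $T_E(X)\coloneqq V_E^\dagger XV_E$ satisfies $\partial_{x_i}T_E(X)=T_E(\ii[H_{E,i},X])$. Since $\|[H,X]\|\le\osc(H)\|X\|$, we get
\[
\|\partial_{x_i}T_E\|\le\omega_{E,i},\qquad\|\partial_{x_j}\partial_{x_i}T_E\|\le\omega_{E,i}\,\omega_{E,j}+\omega_{E,ij}.
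\]
The operator $U^\dagger\mathcal O_kU$ is obtained from $\mathcal O_k$ by applying the maps $T_E$ with $E\in\mathcal C_k$ and isometries independent of $x$. With $\Omega_{k,i}\coloneqq\sum_{E\in\mathcal C_k}\omega_{E,i}$, the product rule gives
\[
|\partial_{x_i}u_k|\le\Omega_{k,i},\qquad|\partial_{x_i}\partial_{x_j}u_k|\le\Omega_{k,i}\Omega_{k,j}+\sum_{E\in\mathcal C_k}\omega_{E,ij}.
\]
The right-hand sides do not depend on $\Theta$. By \eqref{count} and \eqref{budget}, $\sum_k\Omega_{k,i}\le2\kappa L|\cM|$ and $\Omega_{k,j}\le2\kappa L$. This proves the first inequality and bounds the second sum by $4\kappa^2L^2|\cM|+4\kappa^2L|\cM|$.
\end{proof}

\begin{lem}\label{lem:functional}
Let $\Lambda$ be a continuous linear functional on $C^2(\overline B)$. Put $\alpha_k\coloneqq\sup_\Theta|\Lambda u_k(\Theta)|$ and $S\coloneqq\sum_k\alpha_k$. For every $\Theta$,
\[
|\Lambda u|\le\frac Sb,\qquad\|\nabla_\Theta\Lambda u\|_1\le\frac{2|\cN|S}b,\qquad
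\|\nabla_\Theta\Lambda u\|_2^2\le\frac{4|\cN|S}{b^2}\min\Big\{S,\ |\cM|\max_k\alpha_k\Big\}.
\]
\end{lem}

\begin{proof}
The first inequality is immediate. By A\ref{A1}, $u_k$ is a linear combination of $1$, $\cos2\theta_s$ and $\sin2\theta_s$ as a function of $\theta_s$. Thus $\partial_{\theta_s}u_k$ is the difference of the values of $u_k$ at $\theta_s\pm\pi/4$, and
\[
|\partial_{\theta_s}\Lambda u|\le\frac2b\sum_{k\in\cM_s}\alpha_k .
\]
Summing over $s$ gives the second inequality. The third follows from $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$.
\end{proof}

For a failure probability $0<\delta<1$, Theorems 3.2 and 4.3 of \cite{MHDP} require in particular that $\lambda_{\min}(K)$ be larger than, respectively,
\begin{align*}
g(\delta)&=\frac{128\sqrt m\,L^{9/2}d^4|\cM|^2|\cN|\,n}{b_Kb^2}\sqrt{\log\frac{2n^2}\delta},\\
g_V(\delta)&=\frac{128\sqrt m\,L^{5/2}d^2A_0\sqrt{\vol(B)}\,|\cM|^2|\cN|\,n}{b_Kb^2}\sqrt{\log\frac{2n^2}\delta}.
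\end{align*}
The first of these theorems also assumes $2A_1+4A_0\le1$.

\begin{thm}[The case $\kappa=1$]\label{thm:empty}
Let $\kappa=1$. The following hold for every circuit, every law of $\Theta_0$, all $b,b_K>0$ and all $0<\delta<1$.
\begin{enumerate}
\item In the collocation formulation, if $n_1\ge1$ and $2A_1+4A_0\le1$, then
\[
\lambda_{\min}(K)\le\frac{16d^4L^4|\cM|^2|\cN|}{b_Kb^2}<g(\delta).
\]
\item In the variational formulation, if $M\ge1$ and $m\ge d^2A_0^2\vol(B)$, then
\[
\lambda_{\min}(K)\le\frac{16d^3A_0^2\vol(B)L^2|\cM|^2|\cN|}{b_Kb^2}<g_V(\delta).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Lambda$ be the first component of $\cR$. By Lemma \ref{lem:functional},
\[
\lambda_{\min}(K)\le K_{11}\le\frac{4|\cN|S^2}{b_Kb^2}.
\]
In the first case, Lemma \ref{lem:space} gives $S\le d^2(2A_1L+8A_0L^2)|\cM|\le2d^2L^2|\cM|$. In the second case it gives
\[
S\le2dA_0L|\cM|\sum_j\|\partial_{x_j}v_1\|_{L^1}\le2dA_0L|\cM|\sqrt{d\vol(B)} .
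\]
The ratios of the resulting bounds to $g(\delta)$ and $g_V(\delta)$ are at most $1/(8\sqrt{m\log2})$ and $dA_0\sqrt{\vol(B)}/(8\sqrt{m\log2})$, respectively. Both are less than one.
\end{proof}

\begin{rem}
Weakening the spectral hypothesis would not help. For $\kappa=1$, Lemma \ref{lem:space} gives $\sup_{\Theta,x}|\A u|\le CL^2|\cM|/b$. If this tends to zero, as it does at bounded depth with $b\asymp\sqrt m$, then for fixed data the collocation loss satisfies $\inf_\Theta\cL\ge\frac12\sum_if(x^{(i)})^2-o(1)$.
\end{rem}

\begin{rem}
One could instead bound the derivatives of each \emph{gate} by one. Then A\ref{A2} holds with $\kappa=m$, so Section \ref{sec:lower} applies while Theorem \ref{thm:empty} does not. However, the proofs in \cite{MHDP} use the bound on whole layers, and their basic estimate $|\A u_k|\le CL^2$ \cite[Lemma 3.1]{MHDP} is false under the bound on gates; see Remark \ref{rem:gate}.
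\end{rem}

\section{Lower bounds on the encoding strength and the training time}\label{sec:lower}

We test the network against a single localized function. Let $\phi$ be the centered cubic B-spline, which is $C^2$ and supported in $[-2,2]$. Fix $x^0\in B$ and $0<h_0\le1$ with $x^0+[-2h_0,2h_0]^d\subset B$. For $0<h\le h_0$ put
\[
\zeta_h(x)\coloneqq h^{1-d/2}\prod_{i=1}^d\phi\Big(\frac{x_i-x_i^0}h\Big),\qquad\Lambda_hw\coloneqq a(w,\zeta_h)=\int_Bw\,\A\zeta_h\,\de x .
\]
Scaling and ellipticity give
\begin{equation}\label{scal}
\begin{gathered}
\|\zeta_h\|_{H^1}\asymp1,\qquad a(\zeta_h,\zeta_h)\ge c,\qquad\|\A\zeta_h\|_{L^2}\le Ch^{-1},\\
\|\nabla\zeta_h\|_{L^1}\le Ch^{d/2},\qquad\|\A\zeta_h\|_{L^1}\le Ch^{d/2-1}.
\end{gathered}
\end{equation}

\begin{lem}\label{lem:bump}
For every $\Theta$,
\[
|\Lambda_hu|\le C\Gamma h^{d/2},\qquad\|\nabla_\Theta\Lambda_hu\|_1\le C|\cN|\Gamma h^{d/2},\qquad\|\nabla_\Theta\Lambda_hu\|_2^2\le C\Sigma h^{d-1}.
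\]
\end{lem}

\begin{proof}
The first expression for $\Lambda_h$, Lemma \ref{lem:space} and \eqref{scal} give $S\le C\kappa L|\cM|h^{d/2}$. The second expression and $|u_k|\le1$ give $\alpha_k\le Ch^{d/2-1}$. Now apply Lemma \ref{lem:functional}.
\end{proof}

\begin{thm}[Cost of accuracy]\label{thm:lower}
There is $\eps_0>0$, depending only on $B$ and the coefficients, with the following property. For each $0<\eps\le\eps_0$ there is a continuous $f$ with $\|f\|_{L^2}\le1$ such that, for every circuit and every $\Theta_0$:
\begin{enumerate}
\item If $\|u(\Theta^\pm)-u_{\pm f}\|_{H^1}\le\eps$ for two parameter vectors $\Theta^+,\Theta^-$, then
\[
\Gamma\ge c\,\eps^{1-d/2},\qquad\max_\pm\|\Theta^\pm-\Theta_0\|_\infty\ge\frac{c\,\eps^{1-d/2}}{\Gamma|\cN|}.
\]
\item Assume A\ref{A3} and $g=0$. If the linearized flows from $\Theta_0$ with sources $\pm f$ are both within $\eps$ of $u_{\pm f}$ in $H^1$ at time $t$, then
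\[
\eta t\,\Sigma\ge c\,\eps^{1-d}.
\]
\item Assume A\ref{A3} and $g=0$. If the same is true of the nonlinear flows, then
\[
\eta t\,\Sigma\ge c\,\eps^{1-d}\Big(1+\frac{\|\U(\Theta_0)\|_2}\eps\Big)^{-2}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Take $f=c_1h\,\A\zeta_h$, with a constant $c_1$ so small that $\|f\|_{L^2}\le1$. Then $u_f=c_1h\zeta_h$, so $\Lambda_hu_f\ge ch$. Also $|\Lambda_hw|\le C\|w\|_{H^1}$. Let $h=C_1\eps$ and $\eps_0=h_0/C_1$. If the constant $C_1$ is large enough, then
\begin{equation}\label{sep}
\|w^\pm-u_{\pm f}\|_{H^1}\le\eps\quad\Longrightarrow\quad\Lambda_hw^+-\Lambda_hw^-\ge\eps .
\end{equation}

(1) By \eqref{sep}, Lemma \ref{lem:bump} and the mean value theorem,
\[
\eps\le C\Gamma h^{d/2},\qquad\eps\le C|\cN|\Gamma h^{d/2}\|\Theta^+-\Theta^-\|_\infty .
\]
Since $h=C_1\eps$, the claims follow, the second by the triangle inequality.

(2) Let $Y$ be the labels for the source $f$, so that those for $-f$ are $-Y$. By A\ref{A3},
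\[
\|Y\|_2=\sup\{a(u_f,v):v\in\mathcal H_M,\ \|v\|_{H^1}=1\}\le C\eps .
\]
The difference $\xi_t$ of the two linearized parameter vectors is the gradient flow of $\frac12\|\nabla_\Theta\U(\Theta_0)\xi-2Y\|_2^2$ started at zero. Hence $\|\xi_t\|_2^2\le C\eta t\eps^2$ by \eqref{energy}. By \eqref{sep} and Lemma \ref{lem:bump},
\[
\eps^2\le\big(\nabla_\Theta\Lambda_hu(\Theta_0)\cdot\xi_t\big)^2\le C\Sigma h^{d-1}\,\eta t\,\eps^2 .
\]

(3) By \eqref{energy}, the nonlinear flows satisfy $\|\Theta_t^+-\Theta_t^-\|_2^2\le C\eta t(\eps+\|\U(\Theta_0)\|_2)^2$. Lemma \ref{lem:bump} holds on the whole segment between $\Theta_t^+$ and $\Theta_t^-$, so \eqref{sep} gives $\eps^2\le C\Sigma h^{d-1}\|\Theta_t^+-\Theta_t^-\|_2^2$. Combine the two inequalities.
\end{proof}

In particular, (2) applies to every trained network that is within $\eps/2$ both of the solution and of its own linearization. The same test function also limits how data can be fitted.

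\begin{thm}[Cost of data]\label{thm:data}
Assume A\ref{A3} and $\zeta_h\in\mathcal H_M$. There is a unit vector $\xi\in\R^n$ such that, for every circuit, every $\Theta$ and every $R>0$,
\[
\xi^TG_\Theta\,\xi\le C\Sigma h^{d-1},\qquad\|\U(\Theta)-R\xi\|_2\ge R-C\Gamma h^{d/2}.
\]
In particular $\lambda_{\min}(\overline G)\le C\Sigma h^{d-1}$, and fitting all labels of norm $R$ within $R/2$ requires $\Gamma\ge cRh^{-d/2}$.
\end{thm}

\begin{proof}
Let $\xi$ consist of the coordinates of $\zeta_h/\|\zeta_h\|_{H^1}$ in the basis $(v_i)$, followed by $n_2$ zeros. Then $\xi\cdot\U(\Theta)=\Lambda_hu(\Theta)/\|\zeta_h\|_{H^1}$, and Lemma \ref{lem:bump} applies.
\end{proof}

\section{A circuit that attains the lower bounds}\label{sec:upper}

In this section $B=(0,1)^d$ and $h=2^{-J}$ with an integer $J\ge3$. The test functions are an $H^1$-orthonormal basis of the cubic spline space $S_J$ of Appendix \ref{app}, so $M\asymp h^{-d}$. The boundary points form a maximal subset of $\partial B$ with mutual distances at least $h$, so $n_2\le Ch^{1-d}$. If $x^0$ is the center of the cube then $\zeta_h\in S_J$, and Theorem \ref{thm:data} applies. We put $\gamma=J$ if $d=3$ and $\gamma=1$ if $d\ge4$.

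\begin{thm}[Optimal lazy training for variational QPINN]\label{thm:upper}
There is a constant $C_0\ge1$ with the following property. Let $0<\delta<1$, let $q\ge1$ be a power of two, and suppose that
\begin{equation}\label{range}
L\ge6\log_2q+4,\qquad\kappa\ge\frac{C_0}h,\qquad m\ge\frac{\kappa Lq}{\delta h^d}.
\end{equation}
Then there is a circuit with $m$ qubits and $L$ layers, independent of $f$ and $g$, which satisfies A\ref{A1}--A\ref{A4} and
\[
|\cM|\asymp q,\qquad|\cN|\asymp qL,\qquad b\asymp\sqrt{mq},\qquad\lambda_{\min}(\overline G)\ge c\,\Sigma h^{d-1}.
\]
Consider the two cases
\begin{itemize}
\item[(a)] $Y\in\R^n$ is arbitrary, and $\rho\coloneqq C_0\max\{1,\|Y\|_2\}\,h^{-d/2}/\Gamma$;
\item[(b)] $d\ge3$, $\|f\|_{L^2}\le1$, $g=0$, and $\rho\coloneqq C_0\,\gamma\,h^{1-d/2}/\Gamma$.
\end{itemize}
With probability at least $1-\delta$, simultaneously for all data in either case with $\rho\le1/4$ and all $t>0$,
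\begin{align}
\cL(\Theta_t)&\le\cL(\Theta_0)\,e^{-c\,\eta t\,\Sigma h^{d-1}},\label{up1}\\
\|\Theta_t-\Theta_0\|_\infty&\le C\rho/|\cN|,\label{up2}\\
\|\U(\Theta_t)-\cR u_t^\lin\|_2+\|u(\Theta_t)-u_t^\lin\|_{H^1}&\le C\rho\sqrt{\cL(\Theta_0)},\label{up3}
\end{align}
and in case \textup{(b)} also
\begin{equation}\label{up4}
\|u(\Theta_t)-u_f\|_{H^1}+\|u_t^\lin-u_f\|_{H^1}\le Ch\Big(1+\frac\gamma{\sqrt{\eta t\,\Sigma h^{d-1}}}\Big).
\end{equation}
\end{thm}

Take $h$ to be a small multiple of $\eps$. Then accuracy $\eps$ is reached once $\Gamma\ge C\gamma\eps^{1-d/2}$ and $\eta t\,\Sigma\ge C\gamma^2\eps^{1-d}$. Together with \eqref{up2}, this matches Theorem \ref{thm:lower}(1),(2) up to the powers of $\gamma$. The eigenvalue bound and case (a) match Theorem \ref{thm:data} for every $d\ge2$.

The hypotheses are compatible. We have $\Gamma\asymp\kappa L\sqrt{q/m}$. For fixed $q,L,h,\delta$ and fixed data, \eqref{range} therefore holds for large $m$, and $\rho\to0$, whenever $\sqrt m\ll\kappa\ll m$. Since $\E\|\U(\Theta_0)\|_2^2\le n$ by A\ref{A4}, the right-hand side of \eqref{up3} then tends to zero in probability.

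The proof has three parts. We build a block that outputs a prescribed function of $x$ times a trainable amplitude. We show that the gradient flow of a union of such blocks has a convex Lyapunov function. Finally, we distribute the encoding budget over a hierarchy of splines.

\subsection{The building block}

\begin{lem}\label{lem:block}
Let $q$ be a power of two, $L\ge6\log_2q+4$, and $L'\coloneqq L-3\log_2q-2\ge L/2$. Let $\psi\in C^2(\overline B)$ with $|\psi|\le1/2$. There is an $L$-layer circuit on qubits $0,1,\dots,q$, with all generators and observables equal to the Pauli matrix $Z$, such that
\[
u_0=0,\qquad u_1=\dots=u_q=\psi(x)\cos\vartheta .
\]
Here $\vartheta$ is twice the sum of $P$ of the parameters, which we call active. The number $P$ does not depend on $\psi$, and $qL/2\le P\le qL$. The input enters only through the gate $\exp(-\ii\arccos(\psi(x))Z_0Z_1/(2L'))$, which is applied in $L'$ layers.
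\end{lem}

\begin{proof}
Let $F$ consist of $\log_2q$ layers of CNOT gates, where in the $j$-th layer each qubit $i$ with $1\le i\le2^{j-1}$ controls qubit $i+2^{j-1}$. On qubits $1,\dots,q$ it maps $|y0\cdots0\rangle$ to $|yy\cdots y\rangle$. The layers $V_\ell$ are, in order:
\begin{enumerate}
\item Hadamard gates on qubits $0$ and $1$, followed by $F$;
\item the $L'$ encoding layers;
\item $F^{-1}$, followed by a Hadamard gate on qubit $1$, followed by $F$.
\end{enumerate}

After the first layer every gate commutes with $Z_0$. We may thus condition on its value $\pm1$, each with probability $1/2$. In particular $u_0=0$. Between the two Hadamard gates on qubit $1$, the conditional state of qubits $1,\dots,q$ is, up to a global phase,
\[
2^{-1/2}\big(|0^q\rangle+e^{\ii\varphi}|1^p0^{q-p}\rangle\big),
\]
where $p$ depends on the layer. A gate $e^{-\ii\theta Z}$ on one of the first $p$ qubits adds $2\theta$ to $\varphi$, and on the other qubits it acts trivially. The parameters of the first kind are the active ones. Since $p=q$ during the encoding layers, $P\ge qL'$. Each encoding gate adds $\pm\arccos(\psi)/L'$ to $\varphi$.

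Just before the second Hadamard gate we have $p=1$, so just after it $\langle Z_1\rangle=\cos(\vartheta\pm\arccos\psi)$. The remaining gates are diagonal or copy qubit $1$ to qubits $2,\dots,q$ in the computational basis. The average over the sign is $\psi\cos\vartheta$.
\end{proof}

\begin{rem}\label{rem:gate}
Take $L=6\log_2q+4$ and replace the encoding gate by $e^{-\ii x_1Z/2}$ on each of the qubits $1,\dots,q$. Every gate then has first and second derivatives of norm at most one, but $u_1=\cos(\vartheta+qL'x_1)$. Thus $\sup_\Theta|\A u_1|\ge cq^2$, which is exponential in $L$.
\end{rem}

\subsection{Gradient flow of a union of blocks}
Let $\psi_1,\dots,\psi_{n_F}$ be functions as in Lemma \ref{lem:block}, which we call features. For each $j$ take a set $I_j$ of $r_j\ge1$ blocks with feature $\psi_j$, all on disjoint qubits. Then
\[
u=\frac qb\sum_jz_j\psi_j,\qquad z_j\coloneqq\sum_{\mu\in I_j}\cos\vartheta_\mu,\qquad\U=\Psi z,
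\]
where $\Psi$ is the matrix with columns $\frac qb\cR\psi_j$. At a uniform initialization the angles $\vartheta_\mu$ are independent and uniform modulo $2\pi$. Each block has $P$ active parameters, so
\begin{equation}\label{kernel}
G_\Theta=4P\,\Psi\diag\Big(\sum_{\mu\in I_j}\sin^2\vartheta_\mu\Big)\Psi^T,\qquad\overline G=2P\,\Psi\diag(r_j)\Psi^T .
\end{equation}
Suppose that $\Psi$ is onto $\R^n$. Put $r_{\min}\coloneqq\min_jr_j$ and
\begin{equation}\label{star}
\|Y\|_*^2\coloneqq\min\Big\{\sum_j\frac{z_j^2}{r_j}:\Psi z=Y\Big\}=2P\,Y^T\overline G^{-1}Y,\qquad D\coloneqq\|Y\|_*+\sqrt{\frac{n_F}\delta}.
\end{equation}

\begin{lem}\label{lem:flow}
With probability at least $1-\delta$, the following holds for all $Y$ and $\rho$ with $16D/\sqrt{r_{\min}}\le\rho\le1/4$, and all $t>0$:
\begin{gather*}
G_{\Theta_t}\succeq\tfrac14\overline G,\qquad\|\Theta_t-\Theta_0\|_\infty\le\frac\rho{2P},\qquad\max\{\cL(\Theta_t),\cL_t^\lin\}\le\frac{D^2}{2P\eta t},\\
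\|\U(\Theta_t)-\cR u_t^\lin\|_2\le3\rho\sqrt{\cL(\Theta_0)} .
\end{gather*}
\end{lem}

\begin{proof}
\emph{Step 1: initialization.} We may assume $r_{\min}\ge4n_F/\delta$, since otherwise no admissible $\rho$ exists. Consider the event that at $t=0$
\begin{equation}\label{good}
\sum_{\mu\in I_j}\sin^2\vartheta_\mu\ge\frac{r_j}4\ \text{ for all }j,\qquad\sum_j\frac{z_j^2}{r_j}\le\frac{n_F}\delta .
\end{equation}
The variable $\sin^2\vartheta_\mu$ has mean $1/2$ and variance $1/8$. By Chebyshev's inequality the first condition fails with probability at most $\sum_j2/r_j\le\delta/2$. Since $\E z_j^2=r_j/2$, by Markov's inequality the second fails with probability at most $\delta/2$. We now assume \eqref{good}, which does not involve $Y$.

\emph{Step 2: one variable per feature.} Let $e(t)\coloneqq\U(\Theta_t)-Y$, and define $\tau(t)\in\R^{n_F}$ by
\[
\dot\tau=-4P\eta\,\Psi^Te,\qquad\tau(0)=0 .
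\]
Inactive parameters do not move. Every active parameter of a block $\mu\in I_j$ has velocity $2\eta(\Psi^Te)_j\sin\vartheta_\mu$. Hence $\dot\vartheta_\mu=-\dot\tau_j\sin\vartheta_\mu$, and
\[
\vartheta_\mu(t)=\tilde\vartheta_\mu(\tau_j(t)),\qquad\text{where}\quad\tilde\vartheta_\mu'=-\sin\tilde\vartheta_\mu,\quad\tilde\vartheta_\mu(0)=\vartheta_\mu(0).
\]
It follows that $\|\Theta_t-\Theta_0\|_\infty\le\|\tau(t)\|_\infty/(2P)$, and that $z_j(t)=\Phi_j(\tau_j(t))$ with
\[
\Phi_j\coloneqq\sum_{\mu\in I_j}\cos\tilde\vartheta_\mu,\qquad\Phi_j'=\sum_{\mu\in I_j}\sin^2\tilde\vartheta_\mu .
\]
Differentiating once more gives $|\Phi_j''|\le2\Phi_j'$. Therefore
\begin{equation}\label{ratio}
e^{-2|y|}\,\Phi_j'(0)\le\Phi_j'(y)\le e^{2|y|}\,\Phi_j'(0).
\end{equation}
By \eqref{good} and $e^{2/3}<2$, we have $\Phi_j'(y)\ge\Phi_j'(0)/2\ge r_j/8$ for $|y|\le1/3$.

\emph{Step 3: a Lyapunov function.} Let $z^*$ attain the minimum in \eqref{star}, and put
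\[
\Xi(t)\coloneqq\sum_j\int_0^{\tau_j(t)}\big(\Phi_j(y)-z_j^*\big)\,\de y,\qquad X(t)\coloneqq\Big(\sum_jr_j\tau_j(t)^2\Big)^{1/2}.
\]
Since $\Psi(z-z^*)=e$, we have $\dot\Xi=(z-z^*)\cdot\dot\tau=-8P\eta\,\cL(\Theta_t)$. Thus $\Xi\le0$. As long as $\|\tau\|_\infty\le1/3$, Taylor's formula, the Cauchy--Schwarz inequality and \eqref{good} give
\[
0\ge\Xi\ge\sum_j\big(z_j(0)-z_j^*\big)\tau_j+\frac{X^2}{16}\ge-DX+\frac{X^2}{16}\ge-4D^2 .
\]
So $X\le16D$ and $\|\tau\|_\infty\le X/\sqrt{r_{\min}}\le\rho\le1/4$. By continuity $\|\tau\|_\infty$ never reaches $1/3$, and these estimates hold for all times. This proves the bound on the displacement and, by \eqref{kernel}, the bound on $G_{\Theta_t}$. The loss is nonincreasing, so
\[
8P\eta t\,\cL(\Theta_t)\le-\Xi(t)\le4D^2 .
\]
The linearized flow obeys the same equations for $\tau$ and $z$, with $\Phi_j(y)$ replaced by $\Phi_j(0)+y\Phi_j'(0)$. The same argument therefore bounds $\cL^\lin_t$.

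\emph{Step 4: linearization error.} Write $|\xi|_0^2\coloneqq\xi^TG_{\Theta_0}\xi$. Since $e^{2\rho}-1\le3\rho$ for $\rho\le1/4$, \eqref{kernel} and \eqref{ratio} give
\[
|\xi^T(G_{\Theta_t}-G_{\Theta_0})\xi'|\le3\rho\,|\xi|_0|\xi'|_0,\qquad G_{\Theta_0}\preceq2G_{\Theta_t}.
\]
The difference $\Delta\coloneqq\U(\Theta_t)-\cR u_t^\lin$ solves $\dot\Delta=-\eta G_{\Theta_0}\Delta-\eta(G_{\Theta_t}-G_{\Theta_0})e$ with $\Delta(0)=0$. Hence
\[
\frac12\frac\de{\de t}\|\Delta\|_2^2\le\eta\big(3\rho|\Delta|_0|e|_0-|\Delta|_0^2\big)\le\frac94\eta\rho^2|e|_0^2\le-\frac92\rho^2\frac\de{\de t}\cL(\Theta_t).
\]
Integrating gives $\|\Delta\|_2^2\le9\rho^2\cL(\Theta_0)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\emph{Step 1: the trial space.} Convolve the indicator of the Voronoi cell of $\hat x^{(j)}$ in $\R^d$ with a standard nonnegative mollifier supported in the open ball of radius $h/2$, and call the result $\chi_j$. The cells partition $\R^d$ up to a null set, and each contains the open ball of radius $h/2$ around its point. Therefore
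\[
\sum_j\chi_j=1,\qquad\chi_j(\hat x^{(i)})=\delta_{ij},\qquad\sum_j|\partial^\alpha\chi_j|\le Ch^{-|\alpha|}\quad(|\alpha|\le2).
\]
On $\overline B$ put $\beta_j\coloneqq\chi_j\,(1-\sum_i\phi_{J,i})$. By \eqref{S1}, and because the splines vanish on $\partial B$,
\begin{equation}\label{beta}
|\beta_j|\le2,\qquad\beta_j(\hat x^{(i)})=\delta_{ij},\qquad\sum_j|\partial^\alpha\beta_j|\le Ch^{-|\alpha|}\quad(|\alpha|\le2).
\end{equation}
If $\beta_j(x)\ne0$, then $x$ is within $2h$ of $\partial B$, hence within $3h$ of some boundary training point. It is also within $h/2$ of the $j$-th cell, so $|x-\hat x^{(j)}|\le4h$. With \eqref{beta} and the Cauchy--Schwarz inequality, this gives
\[
\Big\|\sum_jy_j\beta_j\Big\|_{H^1}^2\le Ch^{d-2}\|y\|_2^2\le C\|y\|_2^2 .
\]

Let $T$ be the space of all $w=v+\sum_jy_j\beta_j$ with $v\in S_J$ and $y\in\R^{n_2}$. It contains the constant $1=\sum_i\phi_{J,i}+\sum_j\beta_j$. The boundary part of $\cR w$ is $y$, and by A\ref{A3}
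\[
c\|v\|_{H^1}^2\le a(v,v)=a(w,v)-a\Big(\sum_jy_j\beta_j,\,v\Big)\le C\|\cR w\|_2\|v\|_{H^1}.
\]
Hence
\begin{equation}\label{stab}
\|v\|_{H^1}+\|y\|_2+\|w\|_{H^1}\le C\|\cR w\|_2 .
\end{equation}
Counting dimensions, $\cR:T\to\R^n$ is a bijection.

\emph{Step 2: the circuit.} Let $\sigma\coloneqq c_0\kappa L$, where the small constant $0<c_0\le1$ is fixed in this step and the next. We take $C_0\ge1/c_0$, so that $\sigma h\ge1$. For $1\le\nu\le J$ put
\[
w_\nu\coloneqq2^{(\nu-J)/2}+\frac1J .
\]
Then $w_\nu\le2$, $\sum_\nu w_\nu\le5$ and $2^{-\nu}w_\nu\ge h$. Divide the qubits into $\lfloor m/(q+1)\rfloor\ge m/(4q)$ blocks, and assign features as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Feature & Number of blocks\\
\midrule
$\phi_{\nu,i}/4$, for each $\nu\le J$ and each $i$ & $\lceil\sigma2^{-\nu}w_\nu\rceil$\\
$\beta_j/4$, for each $j\le n_2$ & $\lceil\sigma h\rceil$\\
the constant $1/4$ & all remaining blocks\\
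\bottomrule
\end{tabular}
\end{center}
Each leftover qubit receives one Hadamard gate, with generators and observable $Z$, and outputs zero.

Rounding up changes the numbers in the table by a factor of at most two. By \eqref{range}, the first two rows use at most $C\sigma h^{1-d}\le Cc_0m/q$ blocks. For small $c_0$, at least $m/(8q)\ge\sigma h$ blocks remain for the constant. Thus
\begin{equation}\label{rmin}
r_{\min}\ge\sigma h,\qquad n_F\le Ch^{-d}.
\end{equation}
The features span $T$, so $\Psi$ is onto, and $u(\Theta)$ and $u_t^\lin$ lie in $T$.

\emph{Step 3: the assumptions.} A\ref{A1} and A\ref{A3} hold by construction. An encoding layer has the form $e^{-\ii H(x)}$, where the diagonal operator $H$ is the sum over all blocks of $\arccos(\psi)Z_0Z_1/(2L')$. The first two derivatives of $\arccos$ are bounded on $[-1/2,1/2]$. By \eqref{S1} and \eqref{beta},
\[
\|\partial_{x_i}H\|\le\frac CL\Big(\sum_\nu\sigma2^{-\nu}w_\nu\cdot2^\nu+\sigma h\cdot\frac1h\Big)\le Cc_0\kappa,
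\]
and in the same way $\|\partial_{x_i}\partial_{x_j}H\|\le Cc_0\kappa/h$. Choose $c_0$ so that $Cc_0\le1/2$. Since $\kappa h\ge1$, we get $\|\partial_{x_i}V_\ell\|\le\kappa/2$ and $\|\partial_{x_i}\partial_{x_j}V_\ell\|\le\kappa/(2h)+\kappa^2/4\le\kappa^2$. This is A\ref{A2}.

Light cones stay inside a block, and $q$ outputs of each block depend on its $P$ active parameters. Hence $q\le|\cM|\le q+1$ and $P\le|\cN|\le(q+1)L\le4P$.

All $u_k$ have mean zero. For a functional $\Lambda$ as in A\ref{A4},
\[
b^2\,\E(\Lambda u)^2=\frac{q^2}2\sum_jr_j(\Lambda\psi_j)^2 .
\]
Since $d\ge2$, every feature has $\|\psi_j\|_{H^1}\le C$, and also $|\psi_j|\le1/2$. So the right-hand side is at most $Cmq$. For a point evaluation, the constant feature alone contributes $cmq$. The normalization in A\ref{A4} thus satisfies $b\asymp\sqrt{mq}$. Setting $\Upsilon\coloneqq b^2/(q^2\kappa L)$, we obtain from \eqref{range} and \eqref{rmin}
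\begin{equation}\label{dictionary}
\frac\Upsilon P\asymp\frac1\Sigma,\qquad\frac\Upsilon{r_{\min}}\le\frac C{\Gamma^2h},\qquad\frac{n_F}\delta\le\frac{Cm}{\kappa Lq}\le C\Upsilon .
\end{equation}

\emph{Step 4: the norm of the labels.} Given $Y$, let $v+\sum_jy_j\beta_j\in T$ be its preimage under $\cR$. Decompose $v=\sum_{\nu=1}^J(Q_\nu-Q_{\nu-1})v$, with $Q_0=0$. Expand the $\nu$-th term in the features of level $\nu$, and give the constant feature the coefficient zero. By \eqref{S2} and the table,
\begin{equation}\label{levels}
\|Y\|_*^2\le C\Upsilon\Big(\sum_{\nu=1}^J\frac{2^{\nu(d+1)}}{w_\nu}\|(Q_\nu-Q_{\nu-1})v\|_{L^2}^2+\frac{\|y\|_2^2}h\Big).
\end{equation}

For arbitrary $Y$, \eqref{S3} and \eqref{stab} give $\|(Q_\nu-Q_{\nu-1})v\|_{L^2}\le C2^{-\nu}\|Y\|_2$. Since $d\ge2$, we have $\sum_\nu2^{\nu(d-1)}2^{(J-\nu)/2}\le Ch^{1-d}$. Therefore
\[
\|Y\|_*^2\le C\Upsilon h^{1-d}\|Y\|_2^2 .
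\]
By \eqref{star} and \eqref{dictionary}, this proves $\lambda_{\min}(\overline G)\ge c\Sigma h^{d-1}$. It also gives, in case (a),
\[
D^2\le C\Upsilon h^{1-d}\max\{1,\|Y\|_2^2\}.
\]

In case (b) we have $y=0$, and $v$ is the Galerkin solution $u_{f,h}$. By \eqref{S3} and \eqref{S4},
\[
\|(Q_\nu-Q_{\nu-1})u_{f,h}\|_{L^2}\le\|(Q_\nu-Q_{\nu-1})u_f\|_{L^2}+\|u_f-u_{f,h}\|_{L^2}\le C4^{-\nu}.
\]
The sum in \eqref{levels} is then at most $C\sum_\nu2^{\nu(d-3)}/w_\nu$. For $d\ge4$ we use $w_\nu\ge2^{(\nu-J)/2}$, and for $d=3$ we use $w_\nu\ge1/J$. In both cases the sum is at most $C\gamma^2h^{3-d}$. With \eqref{dictionary},
\begin{equation}\label{Db}
D^2\le C\Upsilon\gamma^2h^{3-d}.
\end{equation}

\emph{Step 5: conclusion.} By \eqref{dictionary} and these bounds on $D$, we have $16D/\sqrt{r_{\min}}\le\rho$ in both cases, provided that $C_0$ is large enough. So Lemma \ref{lem:flow} applies whenever $\rho\le1/4$. The bound $G_{\Theta_t}\succeq\overline G/4$ gives \eqref{up1}, and $|\cN|\le4P$ gives \eqref{up2}. The last bound of the lemma and \eqref{stab} give \eqref{up3}.

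In case (b), $\cR u_{f,h}=Y$. By \eqref{stab}, Lemma \ref{lem:flow}, \eqref{dictionary} and \eqref{Db},
\[
\|u(\Theta_t)-u_{f,h}\|_{H^1}^2\le C\cL(\Theta_t)\le\frac{CD^2}{P\eta t}\le\frac{C\gamma^2h^2}{\eta t\,\Sigma h^{d-1}},
\]
and the same holds for $u_t^\lin$. Adding the Galerkin error \eqref{S4} proves \eqref{up4}.\qed

\section{A comparison with previous results}\label{sec:comp}

The model and the form of the estimates \eqref{up1}--\eqref{up3} come from \cite{MHDP}, which builds on \cite{ABT,GDP,MGPD}. In \cite{MHDP} the spatial derivatives of each $u_k$ are estimated separately. Lemma \ref{lem:space} shows that under the same assumption the sum over all $k$ is larger only by a factor of order $|\cM|$, and this is the reason for Theorem \ref{thm:empty}. The results on supervised learning in \cite{ABT,GDP,MGPD} do not make that assumption and are not affected. In contrast with \cite{MHDP}, Theorem \ref{thm:upper} proves the spectral gap that it needs and bounds the distance to the solution of the equation, although it does so for one family of circuits.

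That the encoding limits what a quantum model can represent is well known \cite{GVT,SSM}. Berberich et al.\ \cite{BFPTH} bound the Lipschitz constant in the input by twice the norm of the observable times the total norm of the encoding generators. For the observable considered here, that argument gives the first inequality of Lemma \ref{lem:space} with $m$ in place of $|\cM|$. Using light cones to control sums of local observables is an idea from the theory of the quantum Wasserstein distance of order one \cite{DMTL,DMRS}. These works do not address tangent kernels or training times for differential equations.

For classical PINNs the NTK was introduced in \cite{WYP}. Jin and Wu \cite{JW} give upper and lower bounds on its extreme eigenvalues for infinitely wide two-layer networks and the Poisson equation, and Lyu \cite{Lyu} studies its positivity for constraints that include weak forms. Theorems \ref{thm:lower} and \ref{thm:data} instead hold for all circuits with given resources. We are not aware of earlier matching bounds on the encoding strength, the spectral gap or the training time of a QPINN.

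Several of our tools are borrowed. The role of a scale parameter in lazy training, played here by $\Gamma$, was identified in \cite{COB}. Inequality \eqref{energy} was used to prove slow convergence of gradient flow in \cite{WE}. Steps 2 and 3 of Lemma \ref{lem:flow} view a reparametrized gradient flow as mirror descent, as in \cite{AW,Wood}, and $\Xi$ is the usual Bregman potential up to a constant. Using the splines of all levels at once goes back to multilevel preconditioning \cite{BPX}; here the weights of the levels are dictated by the encoding budget.

\section{Conclusions}\label{sec:concl}

A lazy training theory for QPINNs that holds for all circuits cannot guarantee more than \eqref{law1} and \eqref{law2} allow. For the variational formulation on the cube, in the range \eqref{range} and for $d\ge4$, these limits are exact up to constants in the accuracy, the encoding strength, the depth and the light-cone parameter $q$.

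Several questions remain. For $d=3$ the bounds differ by logarithms, and for $d=2$ we match only Theorem \ref{thm:data}. The time bound \eqref{law2} is proved for the linearized flow, and for the nonlinear flow when $\|\U(\Theta_0)\|_2\le C\eps$. For a large initial output, Theorem \ref{thm:lower}(3) is weaker, and we do not know whether training outside the lazy regime can then be faster. We do not claim that the rate in \eqref{up3} is optimal. Finally, our circuit is classically simulable and uses rotation angles that are nonlinear in $x$. It would be interesting to know the optimal exponents when the angles must be affine in $x$, and when the loss is of collocation type.

\appendix
\section{Splines on the cube}\label{app}

For $\nu\ge1$, let $S_\nu$ consist of the restrictions to $[0,1]^d$ of the $C^2$ tensor-product cubic splines on the grid $2^{-\nu}\mathbb Z^d$ that are odd and $2$-periodic in each variable. Then $S_\nu\subset S_{\nu+1}\subset H_0^1(B)$. A basis of $S_\nu$, indexed by $i\in\{1,\dots,2^\nu-1\}^d$, is
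\[
\phi_{\nu,i}(x)\coloneqq\prod_{j=1}^d\sum_{k\in\mathbb Z}\Big[\phi\big(2^\nu(x_j+2k)-i_j\big)-\phi\big(2^\nu(x_j+2k)+i_j\big)\Big].
\]
The integer translates of $\phi$ are nonnegative and sum to one. Hence each $\phi_{\nu,i}$ has support of diameter at most $C2^{-\nu}$ in $\overline B$, and
\begin{equation}\label{S1}
\begin{gathered}
\sum_i|\phi_{\nu,i}|\le1,\qquad\sum_i|\partial^\alpha\phi_{\nu,i}|\le C2^{\nu|\alpha|}\quad(|\alpha|\le2),\\
\sum_i\phi_{\nu,i}(x)=1\quad\text{if }\operatorname{dist}(x,\partial B)\ge2^{1-\nu}.
\end{gathered}
\end{equation}

Let $Q_\nu$ be the orthogonal projection of $L^2(B)$ onto $S_\nu$. We use the stability, inverse and approximation estimates
\begin{gather}
\sum_iy_i^2\le C2^{\nu d}\|v\|_{L^2}^2,\qquad\|v\|_{H^1}\le C2^\nu\|v\|_{L^2}\qquad\text{for }v=\sum_iy_i\phi_{\nu,i},\label{S2}\\
\|w-Q_\nu w\|_{L^2}\le C2^{-\nu p}\|w\|_{H^p}\qquad\text{for }w\in H^p(B)\cap H^1_0(B),\quad p=1,2.\label{S3}
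\end{gather}
These are standard for periodic tensor-product splines \cite[Chapters 8 and 12]{Sch}. They pass to $S_\nu$ because, for $p\le2$, odd periodic extension maps $H^p\cap H_0^1$ boundedly into the periodic space $H^p$, and the periodic $L^2$ projection commutes with reflections.

The cube is convex and the coefficients are symmetric and Lipschitz, so $\|u_f\|_{H^2}\le C\|f\|_{L^2}$ \cite[Theorem 3.2.1.2]{Gri}. Summing $(Q_\nu-Q_{\nu-1})w$ over $\nu>J$ and using \eqref{S2} and \eqref{S3} gives $\|w-Q_Jw\|_{H^1}\le Ch\|w\|_{H^2}$ for $w\in H^2\cap H_0^1$. Let $u_{f,h}\in S_J$ be the Galerkin solution, defined by $a(u_{f,h},v)=\int_Bfv$ for all $v\in S_J$. The lemmas of C\'ea and Aubin--Nitsche \cite[Theorems 2.4.1 and 3.2.4]{Cia} then yield
\begin{equation}\label{S4}
\|u_f\|_{H^2}+h^{-1}\|u_f-u_{f,h}\|_{H^1}+h^{-2}\|u_f-u_{f,h}\|_{L^2}\le C\|f\|_{L^2}.
\end{equation}

\begin{thebibliography}{99}

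\bibitem{RPK} M. Raissi, P. Perdikaris and G. E. Karniadakis. Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.} 378:686--707, 2019.

\bibitem{KZK} E. Kharazmi, Z. Zhang and G. E. Karniadakis. Variational physics-informed neural networks for solving partial differential equations. arXiv:1912.00873.

\bibitem{ABT} E. Abedi, S. Beigi and L. Taghavi. Quantum lazy training. \emph{Quantum} 7:989, 2023.

\bibitem{GDP} F. Girardi and G. De Palma. Trained quantum neural networks are Gaussian processes. arXiv:2402.08726.

\bibitem{MGPD} A. Melchor Hernandez, F. Girardi, D. Pastorello and G. De Palma. Quantitative convergence of trained quantum neural networks to a Gaussian process. arXiv:2412.03182.

\bibitem{MHDP} A. Melchor Hernandez and G. De Palma. Lazy training of quantum physics informed neural networks. arXiv:2609.19239, September 2026.

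\bibitem{GVT} F. J. Gil Vidal and D. O. Theis. Input redundancy for parameterized quantum circuits. \emph{Front. Phys.} 8:297, 2020.

\bibitem{SSM} M. Schuld, R. Sweke and J. J. Meyer. Effect of data encoding on the expressive power of variational quantum-machine-learning models. \emph{Phys. Rev. A} 103:032430, 2021.

\bibitem{BFPTH} J. Berberich, D. Fink, D. Pranji\'c, C. Tutschku and C. Holm. Training robust and generalizable quantum models. arXiv:2311.11871.

\bibitem{DMTL} G. De Palma, M. Marvian, D. Trevisan and S. Lloyd. The quantum Wasserstein distance of order 1. arXiv:2009.04469.

\bibitem{DMRS} G. De Palma, M. Marvian, C. Rouz\'e and D. Stilck Fran\c ca. Limitations of variational quantum algorithms: a quantum optimal transport approach. arXiv:2204.03455.

\bibitem{WYP} S. Wang, X. Yu and P. Perdikaris. When and why PINNs fail to train: a neural tangent kernel perspective. arXiv:2007.14527.

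\bibitem{JW} B. Jin and L. Wu. On the extreme eigenvalues of the Gram matrix in physics-informed neural networks for the Poisson equation. arXiv:2608.22426.

\bibitem{Lyu} Z. Lyu. Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints. arXiv:2610.04357.

\bibitem{COB} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.

\bibitem{WE} S. Wojtowytsch and W. E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. \emph{IEEE Trans. Artif. Intell.} 1(2):121--129, 2020.

\bibitem{AW} E. Amid and M. K. Warmuth. Reparameterizing mirror descent as gradient descent. \emph{NeurIPS}, 2020.

\bibitem{Wood} B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry and N. Srebro. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.

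\bibitem{BPX} J. H. Bramble, J. E. Pasciak and J. Xu. Parallel multilevel preconditioners. \emph{Math. Comp.} 55:1--22, 1990.

\bibitem{Sch} L. L. Schumaker. \emph{Spline Functions: Basic Theory}, third edition. Cambridge University Press, 2007.

\bibitem{Gri} P. Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{Cia} P. G. Ciarlet. \emph{The Finite Element Method for Elliptic Problems}. North-Holland, 1978.

\end{thebibliography}

\end{document}
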